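\documentclass[twocolumn,pre,amsmath,amssymb]{revtex4-1}

\usepackage{bm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bLg}{\boldsymbol{L}_{\mathcal{G}}}
\newcommand{\bLh}{\boldsymbol{L}_{\mathcal{H}}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\dB}{d_{\textup{B}}(\mathcal{G},\mathcal{H})}

\begin{document}

\title{Stability of scale-variant topological features of complex networks:\\ A counterexample and a short proof of a sharp bound}
\author{Claude}
\date{Autonomous unpublished manuscript}


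\begin{abstract}
Scale-variant topological features describe a network through the persistent homology of a diffusion process observed at several timescales.
Tran, Vo, and Hasegawa stated that the bottleneck distance between the features of two networks is at most $2\tau_K$ times the 2-norm of the difference between their random walk Laplacians, where $\tau_K$ is the largest timescale.
We show that this statement is false in general.
It fails for holes of every dimension, even for connected unweighted networks, and no larger constant repairs it.
We then give a short, elementary proof that it holds when $2$ is replaced by $\sqrt{2\rho}$, where $\rho$ measures the heterogeneity of the node strengths in the more homogeneous network.
This recovers the original inequality, with a better constant, wherever the original argument is valid.
Both the constant $\sqrt{2}$ and the order $\sqrt{\rho}$ are optimal.
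The same proof gives a bound in the maximum row-sum norm that holds for all networks with no heterogeneity factor.
\end{abstract}

\maketitle

\section{Introduction}

A descriptor of network structure is useful only if it changes little when the network fluctuates.
Descriptors based on persistent homology~\cite{elz,zc} are attractive in this respect because they come with stability theorems~\cite{cem,cso}.
Tran, Vo, and Hasegawa~\cite{tvh} combined persistent homology with the diffusion geometry of a network~\cite{dedomenico}.
They represent each node by the distribution of a random walker released from it, and they collect the persistence diagrams of these point clouds over a range of timescales.
Their main theoretical statement bounds the change in the resulting scale-variant topological features by the matrix 2-norm of the change in the random walk Laplacian.
The constant in this bound depends only on the largest timescale.

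Herein, we seek a simpler proof of that statement, and we find that it cannot be proved at full strength because it is false.
The argument in Ref.~\cite{tvh} assumes that diffusion never increases the Euclidean norm of a vector.
However, a random walk can gather a thinly spread perturbation onto a single hub.
A perturbation that is small in the 2-norm can therefore move the diagrams by a fixed amount.

We prove a corrected inequality that accounts for this effect and is valid for every pair of networks on the same nodes.
The proof follows the difference of two walkers, and it consists of one differentiation, one use of the Cauchy--Schwarz inequality, and a linear interpolation of filtrations.
It needs neither the Hausdorff distance nor the stability theorem for geometric complexes~\cite{cso}, on which the original argument rests.
Furthermore, we give a counterexample to the original inequality that can be checked by hand, extend it to holes of all dimensions, and show that the correction is optimal.

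\section{Method}

\subsection{Scale-variant topological features}

We use the definitions of Ref.~\cite{tvh}.
A network $\cG$ on $N$ nodes is given by weights $w_{ij}=w_{ji}\geq 0$ with $w_{ii}=0$, and the strength of node $i$ is $W_i=\sum_j w_{ij}$.
The random walk Laplacian $\bLg$ has entries $l_{ii}=1$ and $l_{ij}=-w_{ij}/W_i$ for $j\neq i$, except that the row of an isolated node is zero.
The matrix $\bI-\bLg$ is stochastic, i.e., it is nonnegative with unit row sums.
Hence, so is $e^{-t\bLg}=e^{-t}e^{t(\bI-\bLg)}$ for $t\geq 0$.

With $\bu_i$ denoting the $i$th unit row vector, node $i$ is represented at timescale $\tau$ by the point $\bp_{\cG}(\tau|i)=\bu_i e^{-\tau\bLg}$.
The distances between these points are
\begin{align}
\Delta^{\cG}_{ij}(\tau)=\Vert(\bu_i-\bu_j)e^{-\tau\bLg}\Vert_2 .
\end{align}
In the Vietoris--Rips filtration, a set of nodes becomes a simplex when the scale $\varepsilon$ reaches its diameter.
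The diagram $D^{(2)}_{(l),\tau}(\cG)$ is the multiset of birth and death scales $(b,d)$ of the $l$-dimensional holes in this filtration, with homology taken over a fixed field.
For a set $\cT$ of timescales $0<\tau_1<\cdots<\tau_K$, the features of $\cG$ form the three-dimensional diagram
\begin{align}
D^{(3)}_{(l)}(\cG)=\{(b,d,\tau)\mid \tau\in\cT,\ (b,d)\in D^{(2)}_{(l),\tau}(\cG)\}.
\end{align}

Two such diagrams are compared by matching their points.
Given $\xi>0$, matching $(b,d,\tau)$ with $(b',d',\tau')$ costs $\max(|b-b'|,|d-d'|,\xi|\tau-\tau'|)$.
A point may instead be sent to the plane $b=d$ at cost $(d-b)/2$.
The bottleneck distance is the largest cost in an optimal matching.
For $l=0$, the points $(0,\infty,\tau)$ occur in both diagrams and are matched with each other at no cost.
We write $\dB$ for the bottleneck distance between $D^{(3)}_{(l)}(\cG)$ and $D^{(3)}_{(l)}(\cH)$.

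\subsection{Robustness of the features}

Let $\cG$ and $\cH$ be networks on the same $N$ nodes, and put $\bE=\bLg-\bLh$.
The statement in Eq.~(4) of Ref.~\cite{tvh} is
\begin{align}\label{eqn:claim}
\dB\leq 2\tau_K\Vert\bE\Vert_2 \qquad\text{(false in general)}.
\end{align}

To correct it, let $r(\cG)$ be the largest ratio $W_i/W_j$ between non-isolated nodes in the same connected component of $\cG$, with $r(\cG)=1$ if there are no edges.
Define
\begin{align}
\rho=\min\{N,\ r(\cG),\ r(\cH)\}.
\end{align}
Our main result is that, for all $\cG$, $\cH$, $l$, $\cT$, and $\xi$ (see Appendix~\ref{sec:appx:stab}),
\begin{align}\label{eqn:main}
\dB\leq\sqrt{2}\,\tau_K\min\left\{\sqrt{\rho}\,\Vert\bE\Vert_2,\ \Vert\bE\Vert_\infty\right\}.
\end{align}
Here, $\Vert\bE\Vert_\infty=\max_i\sum_j|E_{ij}|$ is the maximum row-sum norm.
In particular, Eq.~\eqref{eqn:claim} is true whenever \emph{one} of the two networks has $r\leq 2$, whatever the other network is.

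This range contains every case in which the original argument is valid.
Appendix~B of Ref.~\cite{tvh} infers $\Vert e^{-t\bL}\Vert_2=1$ for both Laplacians from the fact that the largest eigenvalue of $e^{-t\bL}$ is $1$.
The inference is correct for symmetric matrices, but $\bL$ need not be symmetric.
In fact, suppose that $\Vert e^{-t\bL}\Vert_2=1$ for all small $t$.
The column sums of $e^{-t\bL}$ add up to $N$, and their squares add up to at most $N$, so they all equal $1$.
Differentiating at $t=0$ gives $\sum_a w_{ak}/W_a=1$ for each non-isolated node $k$, the sum running over the neighbors of $k$.
If $k$ has the largest strength in its component, this forces all its neighbors to have the same strength, and hence $r=1$.
Thus, the original argument applies only when $r(\cG)=r(\cH)=1$.
In that case, Eq.~\eqref{eqn:main} improves the constant from $2$ to $\sqrt{2}$.

\section{Results}

\subsection{A counterexample to the original inequality}

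Take two disjoint stars with unit weights, hubs $h$ and $h'$, and $n=450$ leaves each.
Add one further node $s$.
In $\cG$, join $s$ to every leaf of the first star by an edge of weight $\omega>0$.
In $\cH$, join $s$ to every leaf of both stars by an edge of weight $\omega$.
Let $l=0$ and $\cT=\{\tau\}$ with $\tau=\ln 3$.

We compute in the limit $\omega\to 0$, in which a walker can leave $s$ but cannot enter it.
The distances and $\Vert\bE\Vert_2$ are continuous functions of the Laplacians.
Therefore, the strict inequalities for them obtained below also hold for all sufficiently small $\omega>0$.

Let $\bmm$ and $\bmm'$ be the uniform distributions on the leaves of the two stars.
In the limit, the only nonzero row of $\bE$ is $(\bmm'-\bmm)/2$.
Hence $\Vert\bE\Vert_2=1/\sqrt{2n}=1/30$, and
\begin{align}\label{eqn:rhs}
2\tau\Vert\bE\Vert_2=\frac{\ln 3}{15}<0.08 .
\end{align}

The number of jumps up to time $\tau$ is Poisson distributed with mean $\ln 3$.
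It is zero, odd, or positive and even with probabilities $3/9$, $4/9$, and $2/9$, respectively.
A walker in a star alternates between the hub and the leaves.
Therefore, for a leaf $v$ of the first star,
\begin{align}
9\,\bp(\tau|h)&=5\bu_h+4\bmm,\\
9\,\bp(\tau|v)&=3\bu_v+4\bu_h+2\bmm
\end{align}
in both networks, and likewise for the second star.
For the added node,
\begin{align}
9\,\bp_{\cG}(\tau|s)&=3\bu_s+2\bu_h+4\bmm,\\
9\,\bp_{\cH}(\tau|s)&=3\bu_s+\bu_h+\bu_{h'}+2\bmm+2\bmm'.
\end{align}

In $\cG$, the point of $s$ has squared norm at least $13/81$, and every other point has squared norm at least $25/81$.
Points from different components have disjoint supports, so their distance is at least $\sqrt{38}/9>0.68$.
Thus, the diagram of $\cG$ has a point with $b=0$ and $0.68<d<\infty$.

In $\cH$, each leaf is at distance $\sqrt{10-8/n}/9$ from its hub, and $s$ is at distance $\sqrt{26+8/n}/9$ from both hubs.
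Both numbers are less than $0.57$.
Thus, the complex is connected at $\varepsilon=0.57$, and no finite death scale of $\cH$ exceeds this value.

The point found in the diagram of $\cG$ costs more than $0.11$ to match with a point of $\cH$, and more than $0.34$ to send to the plane $b=d$.
Consequently, $\dB>0.11$.
Together with Eq.~\eqref{eqn:rhs}, this disproves Eq.~\eqref{eqn:claim}.

\subsection{Necessity of the heterogeneity factor}

The failure does not depend on small weights, disconnected networks, or the choice of parameters.
Fix any $l\geq 0$, any $\cT$, and any $\xi>0$.
Then there is a constant $c>0$ for which the following two statements hold (see Appendix~\ref{sec:appx:counter}).
First, there is a sequence of pairs of connected \emph{unweighted} networks such that
\begin{align}\label{eqn:unweighted}
\dB\geq c,\qquad \Vert\bE\Vert_2\to 0 .
\end{align}
Second, there is a sequence of pairs of connected weighted networks with $N\to\infty$ such that
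\begin{align}\label{eqn:weighted}
\dB\geq c,\qquad \Vert\bE\Vert_2=O(N^{-1/2}).
\end{align}

Equation~\eqref{eqn:unweighted} shows that Eq.~\eqref{eqn:claim} remains false if $2\tau_K$ is replaced by any function of $l$, $\cT$, and $\xi$.
Along the second sequence, Eq.~\eqref{eqn:main} forces $\rho$ to be of order $N$.
Hence, the factor $\sqrt{\rho}$ in Eq.~\eqref{eqn:main} cannot be replaced by a factor that is $o(\sqrt{\rho})$ or $o(\sqrt{N})$.

\subsection{Optimality of the constant}

Let $N\geq 4$ be even, let $\cG$ be a perfect matching, and let $\cH$ be the complete graph, both unweighted.
Then $\rho=1$, and both Laplacians are symmetric and annihilate the constant vectors.
On vectors whose entries sum to zero, $\bLh$ acts as multiplication by $\mu=N/(N-1)$, whereas $\bLg$ has eigenvalues $0$ and $2$.
Therefore, $\Vert\bE\Vert_2=\mu$.

All distances in $\cH$ equal $\sqrt{2}e^{-\mu\tau}$.
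The smallest distance in $\cG$ is $\sqrt{2}e^{-2\tau}$, attained by adjacent nodes, and it is a death scale for $l=0$.
For $\cT=\{\tau\}$ with $\tau$ small, it follows that
\begin{align}
\frac{\dB}{\tau\Vert\bE\Vert_2}\geq\frac{\sqrt{2}\,(e^{-\mu\tau}-e^{-2\tau})}{\mu\tau}.
\end{align}
The right-hand side tends to $\sqrt{2}(N-2)/N$ as $\tau\to 0$.
Since $N$ can be arbitrarily large, the constant $\sqrt{2}$ in the 2-norm bound of Eq.~\eqref{eqn:main} cannot be lowered.

\section{Concluding remarks and discussion}

We have shown that Eq.~\eqref{eqn:claim} is false as stated and that Eq.~\eqref{eqn:main} is a sharp replacement for it.
The qualitative conclusion of Ref.~\cite{tvh}, that the features are robust, survives in a form that is independent of the network size.
Suppose that the weights $w_{ij}$ of $\cG$ and $w'_{ij}$ of $\cH$ satisfy $\sum_j|w_{ij}-w'_{ij}|\leq\delta W_i$ for all $i$, where $\delta<1$.
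For each non-isolated node,
\begin{align}
\sum_j\left|\frac{w_{ij}}{W_i}-\frac{w'_{ij}}{W'_i}\right|\leq\delta+\frac{|W_i-W'_i|}{W_i}\leq 2\delta ,
\end{align}
and therefore $\dB\leq 2\sqrt{2}\,\tau_K\delta$.
Our counterexamples do not bear on the numerical experiments of Ref.~\cite{tvh}.

Our proof builds on known ideas.
The differentiation in Appendix~\ref{sec:appx:stab} is the standard perturbation formula for the matrix exponential~\cite{golub}, which Ref.~\cite{tvh} also uses.
Measuring the perturbation in the row-sum norm is customary for Markov chains~\cite{mitrophanov}, and the bound by column sums is the classical Schur test.
The interpolation of filtrations is due to Cohen-Steiner, Edelsbrunner, and Morozov~\cite{cem}; see also Skraba and Turner~\cite{skraba}.
Matching the diagrams one timescale at a time comes from Refs.~\cite{th,tvh}, and the cross-polytope in Appendix~\ref{sec:appx:counter} is the standard way to produce a hole in a Vietoris--Rips complex.
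A related stability result, for diagrams of heat kernel signatures, is given in Ref.~\cite{perslay}.
What we add to the upper bound is the choice to follow the difference of two walkers and to control it as a difference of probability vectors.
This yields the constant $\sqrt{2}$ and involves the heterogeneity of only one network.
We are not aware of an earlier counterexample to Eq.~\eqref{eqn:claim} or of an earlier correction.

We have not determined the largest $\rho$ for which Eq.~\eqref{eqn:claim} always holds, nor the optimal dependence on $N$ when only unweighted networks are allowed.

\appendix

\section{Proof of the stability bound\label{sec:appx:stab}}

We prove Eq.~\eqref{eqn:main}.
By symmetry, we may assume that $r(\cH)\leq r(\cG)$.

First, let $\bQ=e^{-t\bLh}$ with $t\geq 0$.
Every column sum of $\bQ$ is at most $\rho$.
Indeed, it is at most $N$ because $\bQ$ is stochastic, and it equals $1$ for an isolated node.
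Moreover, the row vector of the strengths of $\cH$ is annihilated by $\bLh$, so $\sum_aW_aQ_{ak}=W_k$.
Only nodes $a$ in the component of $k$ contribute, which gives $\sum_aQ_{ak}\leq r(\cH)$.
The Cauchy--Schwarz inequality now yields, for every row vector $\bz$,
\begin{align}\label{eqn:schur}
\Vert\bz\bQ\Vert_2^2\leq\sum_k\Big(\sum_aQ_{ak}\Big)\Big(\sum_az_a^2Q_{ak}\Big)\leq\rho\Vert\bz\Vert_2^2 .
\end{align}
We also note that if the entries of $\bz$ sum to zero, then its positive and negative parts each have mass $\Vert\bz\Vert_1/2$, so
\begin{align}\label{eqn:zerosum}
\Vert\bz\Vert_2\leq\Vert\bz\Vert_1/\sqrt{2}.
\end{align}

Next, fix $\tau\in\cT$ and two nodes $i,j$, and put $\bx(t)=(\bu_i-\bu_j)e^{-t\bLg}$.
This is a difference of probability vectors, so $\Vert\bx(t)\Vert_1\leq 2$ and $\Vert\bx(t)\Vert_2\leq\sqrt{2}$.
For $0\leq t\leq\tau$,
\begin{align}\label{eqn:derivative}
\frac{d}{dt}\left[\bx(t)e^{-(\tau-t)\bLh}\right]=-\bx(t)\bE\,e^{-(\tau-t)\bLh}.
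\end{align}
By Eq.~\eqref{eqn:schur}, the right-hand side has Euclidean length at most $\sqrt{2\rho}\,\Vert\bE\Vert_2$.
Its entries sum to zero and its 1-norm is at most $2\Vert\bE\Vert_\infty$, so by Eq.~\eqref{eqn:zerosum} its length is also at most $\sqrt{2}\,\Vert\bE\Vert_\infty$.
The vector in brackets has length $\Delta^{\cH}_{ij}(\tau)$ at $t=0$ and length $\Delta^{\cG}_{ij}(\tau)$ at $t=\tau$.
Hence,
\begin{align}\label{eqn:dist}
|\Delta^{\cG}_{ij}(\tau)-\Delta^{\cH}_{ij}(\tau)|\leq\sqrt{2}\,\tau\min\{\sqrt{\rho}\Vert\bE\Vert_2,\Vert\bE\Vert_\infty\}.
\end{align}

Finally, we pass from distances to diagrams as in Ref.~\cite{cem}.
We use the standard description of a persistence diagram~\cite{elz,zc}.
An ordering of the simplices in which faces come first determines a pairing of the simplices.
For any function $f$ that is nondecreasing along this ordering, the diagram of its sublevel sets consists of the points $(f(\sigma),f(\sigma'))$ over the pairs $(\sigma,\sigma')$ and the points $(f(\sigma),\infty)$ over the unpaired simplices.
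Only $l$-simplices $\sigma$ are counted, and points with $b=d$ are ignored.

Let $\delta$ be the right-hand side of Eq.~\eqref{eqn:dist}.
Let $f_0(\sigma)$ and $f_1(\sigma)$ be the diameters of a set of nodes $\sigma$ in the two point clouds, so that $|f_0-f_1|\leq\delta$.
Put $f_\theta=(1-\theta)f_0+\theta f_1$.
The values $f_\theta(\sigma)$ are finitely many affine functions of $\theta$, and the value on a face never exceeds that on the simplex.
Therefore, $[0,1]$ splits into finitely many closed intervals, on each of which a single ordering with faces first makes every $f_\theta$ nondecreasing.
Across such an interval the pairing is fixed, so each birth and death scale moves by at most $\delta$ times the length of the interval.
By the triangle inequality for the bottleneck distance, $D^{(2)}_{(l),\tau}(\cG)$ and $D^{(2)}_{(l),\tau}(\cH)$ can be matched at cost at most $\delta$.
The union of these matchings over $\tau\in\cT$ never changes the third coordinate, and it proves Eq.~\eqref{eqn:main}.

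\section{Construction of counterexamples in every dimension\label{sec:appx:counter}}

We prove Eqs.~\eqref{eqn:unweighted} and~\eqref{eqn:weighted} by a single construction.
Put
\begin{align}
\tau&=\tau_1, & q&=e^{-\tau},\nonumber\\
\lambda&=\max(l+1,2), & \alpha&=q\min(\tau,1)^3/12 .
\end{align}

\subsection{Cells}

A \emph{cell} has a hub $h$ and $n\geq 2$ \emph{ports}.
In the weighted version, each port is joined to $h$ by an edge of weight $n$.
In the unweighted version, each port is joined to $h$ by $n$ paths of length two, all with distinct midpoints.
In both versions, a port has strength $n$.

Let $\bL$ be the Laplacian of one cell on its own, and let $\bmm$ be the uniform distribution on its ports.
Define
\begin{align}
\bg_v=\bu_ve^{-\tau\bL},\qquad \by=\int_0^\tau e^{-t}\,\bmm\,e^{-(\tau-t)\bL}\,dt .
\end{align}
Here, $\by$ is the mass found in the cell at time $\tau$ when a walker starts outside and makes its first jump to a uniformly chosen port.
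All these vectors have Euclidean norm at most $1$.

A walker makes exactly $j$ jumps with probability $q\tau^j/j!$.
For each node $v$, there is a $j\in\{1,2\}$ such that $j$ jumps lead from $v$ to $h$ with probability at least $1/2$.
For the walker starting outside, the same holds with $j\in\{2,3\}$.
Thus, $\bg_v\geq q\bu_v+\alpha\bu_h$ and $\by\geq\alpha\bu_h$ entrywise, so
\begin{align}\label{eqn:norms}
\Vert\bg_v\Vert_2^2\geq q^2+\alpha^2,\qquad \Vert\by\Vert_2\geq\alpha .
\end{align}

A cell is invariant under permuting its ports together with their paths, and under permuting the paths of any one port.
The pairs of nodes therefore fall into finitely many symmetry classes, which are the same for all $n$.
The bounded quantities
\begin{align}\label{eqn:list}
\Vert\bg_v-\bg_{v'}\Vert_2,\qquad \left(\Vert\bg_v\Vert_2^2+\Vert\bg_{v'}\Vert_2^2\right)^{1/2}
\end{align}
depend only on $n$ and the class of $(v,v')$.
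We restrict $n$ to a subsequence along which all of them converge and $\Vert\by\Vert_2$ converges to some $\eta\in[\alpha,1]$.
Since there are finitely many limits, we can choose $0<\gamma\leq\alpha^2/2$ such that no limit of a quantity in Eq.~\eqref{eqn:list} has its square in the open interval $(2q^2,2q^2+\gamma)$.
We then fix $M=2^\nu>4/\gamma$ with an integer $\nu\geq\lambda$.
None of these constants depends on $n$.

\subsection{Networks}

Take $M$ cells labeled by the sign vectors $\zeta\in\{+,-\}^\nu$, and add $2\lambda$ \emph{sources} $(j,\pm)$ with $1\leq j\leq\lambda$.
In $\cG$, join the source $(j,\pm)$ by unit edges to all ports of the cells with $\zeta_j=\pm$.
In $\cH$, join every source by unit edges to all ports of all cells.
Both networks are connected, because every cell is joined to a source, sources with different $j$ share a cell, and $\lambda\geq 2$.

We idealize each Laplacian by replacing the row of every port with its row in the cell alone.
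A port has at most $2\lambda$ edges to sources, so its row changes by at most $4\lambda/n$ in the 1-norm.
The row-sum bound in Eq.~\eqref{eqn:dist} uses only that the two Laplacians generate stochastic matrices.
Therefore, the idealization changes all distances by $O(1/n)$.

Each of the $2\lambda$ source rows of $\bE$ has $Mn$ nonzero entries, all of modulus $1/(Mn)$.
Each of the $Mn$ port rows has 1-norm at most $8\lambda/n$, since the idealized port rows of $\cG$ and $\cH$ agree.
All other rows vanish, and hence
\begin{align}
\Vert\bE\Vert_2^2\leq\sum_{i,j}E_{ij}^2\leq\frac{2\lambda}{Mn}+\frac{64\lambda^2M}{n}=O(1/n).
\end{align}
In the weighted version, $N=M(n+1)+2\lambda$.
This gives the assertions about $\Vert\bE\Vert_2$ in Eqs.~\eqref{eqn:unweighted} and~\eqref{eqn:weighted}.

\subsection{Distances}

After the idealization, a node $v$ of a cell is mapped to the copy of $\bg_v$ in that cell.
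Thus, the distances between cell nodes are among the quantities in Eq.~\eqref{eqn:list}.
A source $s$ is mapped to
\begin{align}
q\bu_s+\sum_\zeta x_{s\zeta}\,\by_\zeta ,
\end{align}
where $\by_\zeta$ is the copy of $\by$ in cell $\zeta$.
In $\cH$, we have $x_{s\zeta}=1/M$.
In $\cG$, we have $x_{s\zeta}=2/M$ for the cells joined to $s$ and $x_{s\zeta}=0$ otherwise.

By Eq.~\eqref{eqn:norms}, the squared distance from a source $s$ to a node $v$ of cell $\zeta$ is, in either network, at least
\begin{align}
q^2+\Vert\bg_v\Vert_2^2-2x_{s\zeta}\langle\by,\bg_v\rangle&\geq 2q^2+\alpha^2-4/M\nonumber\\
&>2q^2+\gamma .
\end{align}
The squared distance between two sources $s$ and $s'$ is
\begin{align}
2q^2+\Vert\by\Vert_2^2\sum_\zeta(x_{s\zeta}-x_{s'\zeta})^2 .
\end{align}
In $\cH$, the sum is $0$.
In $\cG$, it is $4/M$ for an opposite pair $(j,+),(j,-)$ and $2/M$ for every other pair.

Define $\beta_0<\beta_1<\beta_2<\beta_3$ as the positive numbers with
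\begin{align}
\beta_0^2&=2q^2, & \beta_1^2&=2q^2+2\eta^2/M,\nonumber\\
\beta_2^2&=2q^2+4\eta^2/M, & \beta_3^2&=2q^2+\gamma .
\end{align}
Let $c_0$ be one quarter of the smallest gap between them.
For all large $n$ in the subsequence, the true distances satisfy the following.
\begin{enumerate}
\item[(i)] No distance in $\cH$ lies in $[\beta_0+c_0,\beta_3-c_0]$.
\item[(ii)] In $\cG$, every distance from a source to a cell node exceeds $\beta_3-c_0$.
\item[(iii)] In $\cG$, the distance between two sources differs by less than $c_0$ from $\beta_2$ if they are opposite, and by less than $c_0$ from $\beta_1$ otherwise.
\end{enumerate}

\subsection{Diagrams}

By (ii), for $\varepsilon\leq\beta_3-c_0$ the complex of $\cG$ is the disjoint union of a complex on the sources and a complex on the cell nodes.
Hence, every hole of the first complex that dies in this range gives a point of $D^{(2)}_{(l),\tau}(\cG)$.
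By (iii), the complex on the sources is discrete for $\varepsilon\leq\beta_1-c_0$ and is a full simplex for $\varepsilon\geq\beta_2+c_0$.
For $\beta_1+c_0\leq\varepsilon\leq\beta_2-c_0$, its simplices are the sets containing no opposite pair.
These form the boundary of the $\lambda$-dimensional cross-polytope, which is a sphere of dimension $\lambda-1$.

For $l\geq 1$, this sphere has dimension $l$, and we obtain a point $(b,d)$ with $b\leq\beta_1+c_0$ and $|d-\beta_2|\leq c_0$.
For $l=0$, the four sources merge into a circle, and we obtain a point with $b=0$ and $|d-\beta_1|\leq c_0$.
In both cases, $d-b\geq 2c_0$.
Moreover, every finite death scale of $\cH$ at timescale $\tau$ is a distance between two points, so by (i) it differs from $d$ by at least $2c_0$.

Thus, sending $(b,d,\tau_1)$ to the plane $b=d$, or matching it with a point of $\cH$ at timescale $\tau_1$, costs at least $c_0$.
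Matching it with a point at another timescale costs at least $\xi(\tau_2-\tau_1)$.
Therefore, $\dB\geq\min\{c_0,\xi(\tau_2-\tau_1)\}$, where the second term is omitted if $K=1$.
Taking for $c$ the smaller of the constants obtained from the two versions of the cell completes the proof.

\end{document}
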